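\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tod}{\stackrel{\mathcal D}{\longrightarrow}}

\title[Circulant matrices with Brownian entries]{A short proof of process
convergence for traces of powers of circulant matrices with Brownian entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Maurya and Saha showed that the centred and scaled traces of powers of a
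circulant matrix, whose first row consists of independent standard Brownian
motions, converge as processes to independent Gaussian processes. We give a
short proof that needs no combinatorial counting. In the Fourier basis each
trace is a sum of independent processes, all but at most two of which have the
same law. The classical central limit theorem and one fourth moment bound then
give the result.
\end{abstract}

\maketitle

\section{Introduction and main results}

Given an $n\times n$ matrix with eigenvalues $\lambda_0,\ldots,\lambda_{n-1}$
and a test function $f$, the sum
\[
\sum_{k=0}^{n-1}f(\lambda_k)
\]
is called a \textit{linear eigenvalue statistic}.

Limit theorems for the fluctuations of such sums go back to Arharov
\cite{arharov} and Jonsson \cite{jonsson}. See \cite{lytova} for Wigner and
sample covariance matrices, \cite{chatterjee,liu} for Toeplitz matrices, and
\cite{as2017,as2018} for circulant matrices.

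Li and Sun \cite{lisun} considered a time dependent version of the problem,
for band Toeplitz matrices with Brownian entries. For circulant matrices with
Brownian entries, Maurya and Saha \cite{ms} proved convergence of the whole
process. They expand the trace in the entries, compute the limits of all mixed
moments by counting clusters of index vectors, and obtain tightness from a
further count. The journal version with Bose \cite{bms2021} is also
combinatorial, and the later extensions to other patterns
\cite{bms2022,kms2024,kms2026} likewise use the method of moments. In this
article we prove the theorems of \cite{ms} by working with the eigenvalues,
for which no counting is required.

Let $b_0,b_1,\ldots$ be independent standard Brownian motions (SBM), and put
\[
C_n(t)=\frac1{\sqrt n}
\begin{pmatrix}
b_0(t)&b_1(t)&\cdots&b_{n-1}(t)\\
b_{n-1}(t)&b_0(t)&\cdots&b_{n-2}(t)\\
\vdots&\vdots&\ddots&\vdots\\
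b_1(t)&b_2(t)&\cdots&b_0(t)
\end{pmatrix},\qquad t\ge0.
\]
For an integer $p\geq1$, the test function $f(x)=x^p$ gives the continuous
real process
\begin{equation}\label{eq:w}
w_p(t)=\frac1{\sqrt n}\bigl\{\Tr(C_n(t)^p)-\E[\Tr(C_n(t)^p)]\bigr\},
\end{equation}
whose dependence on $n$ is left implicit. Its limit will be
\begin{equation}\label{eq:N}
N_p(t)=\sqrt{p!}\,B_p(t^p),
\end{equation}
where $B_1,B_2,\ldots$ are independent SBMs. The $N_p$ are independent,
continuous, centred Gaussian processes, and
$\E[N_p(s)N_p(t)]=p!\min\{s,t\}^p$.

The first theorem identifies the limiting covariance. Here $\delta_{pq}$ is
the Kronecker delta.

\begin{theorem}\label{thm:cov}
For fixed $p,q\geq1$ and $0\le t_1\le t_2$, as $n\to\infty$,
\[
\Cov\bigl(w_p(t_1),w_q(t_2)\bigr)=\delta_{pq}\,p!\,t_1^p+O(1/n).
\]
\end{theorem}

The second gives the finite dimensional limits.

\begin{theorem}\label{thm:fdd}
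For fixed $p_1,\ldots,p_r\geq1$ and $t_1,\ldots,t_r\geq0$, as $n\to\infty$,
\[
\bigl(w_{p_1}(t_1),\ldots,w_{p_r}(t_r)\bigr)\tod
\bigl(N_{p_1}(t_1),\ldots,N_{p_r}(t_r)\bigr).
\]
If all the $t_i$ are positive, the joint distribution functions converge at
every point of $\mathbb R^r$.
\end{theorem}

The third is the process convergence. We write $C_\infty$ for the space of
continuous real functions on $[0,\infty)$, with the topology of uniform
convergence on compact sets.

\begin{theorem}\label{thm:process}
For every $p\geq1$, as $n\to\infty$,
\[
\{w_p(t);t\geq0\}\tod\{N_p(t);t\geq0\}\quad\text{in }C_\infty.
\]
Moreover, $(w_p)_{p\geq1}\tod(N_p)_{p\geq1}$ in $C_\infty^{\mathbb N}$ with
the product topology.
\end{theorem}

\begin{remark}
These statements contain Theorems 1--3 of \cite{ms}. There $p\geq2$, and the
limiting covariance for $p=q$ is written as
$p!\,t_1^p\sum_{s=0}^{p-1}f_p(s)$, with
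\[
f_p(s)=\frac1{(p-1)!}\sum_{k=0}^s(-1)^k\binom pk(s-k)^{p-1}.
\]
(The factor $1/(p-1)!$ is missing from equation (5) of \cite{ms}. This is a
misprint: the proof there uses the formula above, which appears in its
Result~6.) The two expressions agree because $\sum_{s=0}^{p-1}f_p(s)=1$.
Indeed, put $j=s-k$ and use
$\sum_{k=0}^{l}(-1)^k\binom pk=(-1)^l\binom{p-1}l$ to get
\[
(p-1)!\sum_{s=0}^{p-1}f_p(s)
=\sum_{j=0}^{p-1}(-1)^{p-1-j}\binom{p-1}{j}j^{p-1}.
\]
The right side is the $(p-1)$-th forward difference of $x^{p-1}$, which equals
$(p-1)!$.
\end{remark}

\begin{remark}
The ingredients of our proof are known. The Fourier diagonalisation of
circulant matrices is classical \cite{davis}. Meckes
\cite[Proposition~3]{meckes} observed that independent standard complex
Gaussian entries give independent eigenvalues, since the Fourier transform is
unitary. Lemma~\ref{lem:spectrum} below is the same observation for real
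Brownian entries. At a fixed time it is a familiar fact about the Fourier
coefficients of Gaussian white noise \cite[Chapter~10]{bd}. In the time
dependent setting, explicit eigenvalues are used in \cite{bms2022} for odd
powers of reverse circulant matrices. They are also used by Bose and
Vishwakarma \cite{bv} to obtain a complex Brownian motion as a limit from
circulant matrices with random walk entries. Our contribution is to show that
this independence replaces all the combinatorics in \cite{ms}, including that
needed for tightness. We are not aware of an earlier proof along these lines.
\end{remark}

Section~\ref{sec:cov} writes $w_p$ as a sum of independent processes and reads
off Theorem~\ref{thm:cov}. Section~\ref{sec:fdd} deduces
Theorem~\ref{thm:fdd} from the central limit theorem for i.i.d.\ vectors.
Section~\ref{sec:process} proves Theorem~\ref{thm:process} using Kolmogorov's
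tightness criterion, which is also the criterion used in \cite{ms}.

\section{Proof of Theorem \ref{thm:cov}}\label{sec:cov}

Let $\omega=e^{2\pi\ii/n}$. The vectors
$v_k=n^{-1/2}(\omega^{jk})_{j=0}^{n-1}$, $0\le k\le n-1$, form an orthonormal
basis of $\mathbb C^n$. Direct multiplication gives
$C_n(t)v_k=\lambda_k(t)v_k$, where
\[
\lambda_k(t)=\frac1{\sqrt n}\sum_{j=0}^{n-1}\omega^{jk}b_j(t).
\]
Since $\lambda_{n-k}=\overline{\lambda_k}$, it suffices to consider the
integers $0\le k\le n/2$. Of these, $m=\lfloor(n-1)/2\rfloor$ satisfy
$0<k<n/2$. The remaining $n-2m\in\{1,2\}$ indices are $k=0$ and, when $n$ is
even, $k=n/2$.

Let $Z=(W_1+\ii W_2)/\sqrt2$ be a complex Brownian motion, where $W_1$ and
$W_2$ are independent SBMs.

\begin{lemma}\label{lem:spectrum}
The processes $\lambda_k$, $0\le k\le n/2$, are independent. The process
$\lambda_k$ has the law of $Z$ if $0<k<n/2$, and is an SBM if
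$k\in\{0,n/2\}$.
\end{lemma}

\begin{proof}
For $0<k<n/2$, replace the pair $v_k$, $v_{n-k}=\overline{v_k}$ by
$\sqrt2\Re v_k$, $\sqrt2\Im v_k$, which is an orthonormal pair with the same
span. Keep the real vectors $v_k$, $k\in\{0,n/2\}$. This gives an orthonormal
basis of $\mathbb R^n$. The law of the $n$-dimensional Brownian motion
$(b_0,\ldots,b_{n-1})$ is invariant under orthogonal maps, so its coordinates
in this basis are independent SBMs. These coordinates are
$\sqrt2\Re\lambda_k$ and $\sqrt2\Im\lambda_k$ for $0<k<n/2$, and $\lambda_k$
for $k\in\{0,n/2\}$.
\end{proof}

Each conjugate pair of eigenvalues therefore contributes to $\Tr(C_n(t)^p)$ a
copy of
\[
Y_p(t)=Z(t)^p+\overline{Z(t)}^{\,p}.
\]

\begin{lemma}\label{lem:Y}
For $p,q\geq1$ and $0\le s\le t$,
\[
\E[Y_p(t)]=0\quad\text{and}\quad\E[Y_p(s)Y_q(t)]=2\delta_{pq}\,p!\,s^p.
\]
\end{lemma}

\begin{proof}
For every real $\theta$, the process $e^{\ii\theta}Z$ has the law of $Z$.
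Hence $Z(t)^p$ and $Z(s)^pZ(t)^q$ have mean zero, and so does
$Z(s)^p\overline{Z(t)}^{\,q}$ when $p\neq q$. The increment $Z(t)-Z(s)$ is
independent of $Z(s)$, and its positive powers also have mean zero. So the
binomial theorem gives
\[
\E\bigl[Z(s)^p\overline{Z(t)}^{\,p}\bigr]=\E|Z(s)|^{2p}=p!\,s^p,
\]
where the last step holds because $|Z(1)|^2$ is exponential with mean one.
Now expand the product $Y_p(s)Y_q(t)$.
\end{proof}

Define
\[
X_{p,k}(t)=
\begin{cases}
\lambda_k(t)^p+\overline{\lambda_k(t)}^{\,p}&\text{if }0<k<n/2,\\[2pt]
\lambda_k(t)^p-\E[\lambda_k(t)^p]&\text{if }k\in\{0,n/2\}.
\end{cases}
\]
By the two lemmas, these processes are centred, and the families
$(X_{p,k})_{p\geq1}$, $0\le k\le n/2$, are independent. Since
$\Tr(C_n(t)^p)=\sum_{k=0}^{n-1}\lambda_k(t)^p$, we obtain
\begin{equation}\label{eq:sum}
w_p(t)=\frac1{\sqrt n}\sum_{0\le k\le n/2}X_{p,k}(t).
\end{equation}
All three theorems follow from this identity.

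\begin{proof}[Proof of Theorem \ref{thm:cov}]
By \eqref{eq:sum}, independence and Lemma~\ref{lem:Y},
\[
\Cov\bigl(w_p(t_1),w_q(t_2)\bigr)
=\frac{2m}{n}\,\delta_{pq}\,p!\,t_1^p
+\frac{n-2m}{n}\Cov\bigl(b_0(t_1)^p,b_0(t_2)^q\bigr).
\]
The theorem follows because $n-2m\in\{1,2\}$.
\end{proof}

\section{Proof of Theorem \ref{thm:fdd}}\label{sec:fdd}

We separate the $m$ identically distributed terms of \eqref{eq:sum} from the
rest.

\begin{proof}[Proof of Theorem \ref{thm:fdd}]
Let $n\geq3$ and $V_k=(X_{p_1,k}(t_1),\ldots,X_{p_r,k}(t_r))$. By
\eqref{eq:sum},
\[
\bigl(w_{p_1}(t_1),\ldots,w_{p_r}(t_r)\bigr)
=\sqrt{\frac mn}\cdot\frac1{\sqrt m}\sum_{k=1}^mV_k
+\frac1{\sqrt n}\sum_{k\in\{0,n/2\}}V_k.
\]
The last sum has at most two terms, whose law does not depend on $n$. After
division by $\sqrt n$ it tends to zero in probability.

The vectors $V_1,\ldots,V_m$ are independent copies of
$(Y_{p_1}(t_1),\ldots,Y_{p_r}(t_r))$, whose law does not depend on $n$ either.
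By Lemma~\ref{lem:Y} they have mean zero and covariance matrix $2\Sigma$,
where $\Sigma$ is the covariance matrix of
$(N_{p_1}(t_1),\ldots,N_{p_r}(t_r))$. Since $m/n\to1/2$, the central limit
theorem for i.i.d.\ vectors and Slutsky's lemma show that the left side
converges to the centred Gaussian law with covariance $\Sigma$.

If all $t_i>0$, then no $N_{p_i}(t_i)$ has an atom. The limiting distribution
function is then continuous on $\mathbb R^r$, which gives the last assertion.
\end{proof}

\section{Proof of Theorem \ref{thm:process}}\label{sec:process}

It remains to prove tightness. We use the following case of Kolmogorov's
criterion.

\begin{result}[{\cite[Theorem I.4.3]{iw}}]\label{res:kolmogorov}
Let $\xi_n$, $n\geq1$, be continuous real processes on $[0,\infty)$ with
$\xi_n(0)=0$. Assume that for each $T>0$ there is $M_T<\infty$ such that
\[
\E|\xi_n(t)-\xi_n(s)|^4\le M_T|t-s|^2
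\]
for all $n\geq1$ and $s,t\in[0,T]$. Then the laws of the $\xi_n$ are tight in
$C_\infty$.
\end{result}

\begin{proposition}\label{pro:increment}
For each $p\geq1$ there is $K_p<\infty$ such that, for all $n\geq1$, $T>0$ and
$s,t\in[0,T]$,
\[
\E|w_p(t)-w_p(s)|^4\le K_p\,T^{2p-2}|t-s|^2.
\]
\end{proposition}

\begin{proof}
Write $\|\cdot\|_a$ for the $L^a$ norm, and let
$\gamma=\max\{\|b_0(1)\|_{4p},\|Z(1)\|_{4p}\}$. By Lemma~\ref{lem:spectrum}
and Brownian scaling,
\[
\|\lambda_k(t)-\lambda_k(s)\|_{4p}\le\gamma|t-s|^{1/2},\qquad
\|\lambda_k(u)\|_{4p}\le\gamma T^{1/2}\quad(0\le u\le T).
\]
Put $D_k=X_{p,k}(t)-X_{p,k}(s)$. The identity
$x^p-y^p=\sum_{j=0}^{p-1}(x-y)x^jy^{p-1-j}$ and H\"older's inequality with $p$
factors give
\begin{equation}\label{eq:D}
\|D_k\|_4\le2\|\lambda_k(t)^p-\lambda_k(s)^p\|_4
\le2p\gamma^pT^{(p-1)/2}|t-s|^{1/2}.
\end{equation}
The $D_k$, $0\le k\le n/2$, are independent and centred, and there are at most
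$n$ of them. Hence, by \eqref{eq:sum},
\[
\E|w_p(t)-w_p(s)|^4
=\frac1{n^2}\Bigl(\sum_k\E[D_k^4]+3\sum_{k\neq l}\E[D_k^2]\E[D_l^2]\Bigr)
\le3\max_k\|D_k\|_4^4.
\]
By \eqref{eq:D}, we may take $K_p=48p^4\gamma^{4p}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:process}]
Since $w_p(0)=0$, Result~\ref{res:kolmogorov} and
Proposition~\ref{pro:increment} show that, for each $p$, the laws of $w_p$ are
tight in $C_\infty$. Given $\varepsilon>0$, choose compact sets
$F_p\subset C_\infty$ with $\mathrm P(w_p\notin F_p)\le\varepsilon2^{-p}$ for
all $n$. The compact set $\prod_pF_p$ contains $(w_p)_{p\geq1}$ with
probability at least $1-\varepsilon$, so the joint laws are tight in
$C_\infty^{\mathbb N}$.

By Prokhorov's theorem, every subsequence of these laws has a weakly
convergent subsequence. By Theorem~\ref{thm:fdd}, each limit has the finite
dimensional distributions of $(N_p)_{p\geq1}$, and these determine a Borel
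probability measure on $C_\infty^{\mathbb N}$. This proves the joint
convergence, and with it the convergence of each $w_p$.
\end{proof}

\begin{remark}
The argument is not tied to monomials. Suppose $f:\mathbb C\to\mathbb R$
satisfies $|f(z)-f(z')|\le K|z-z'|(1+|z|+|z'|)^K$ for some $K>0$, and put
$g(z)=f(z)+f(\bar z)$. The process
\[
\frac1{\sqrt n}\sum_{k=0}^{n-1}
\bigl\{f(\lambda_k(t))-\E[f(\lambda_k(t))]\bigr\}
\]
has the form \eqref{eq:sum}. Its summands are the centred versions of
$g(\lambda_k)$ for $0<k<n/2$ and of $f(\lambda_k)$ for $k\in\{0,n/2\}$. In
place of \eqref{eq:D}, the Cauchy--Schwarz inequality gives
$\|D_k\|_4\le c_{K,T}|t-s|^{1/2}$. The arguments of Sections~\ref{sec:fdd}
and~\ref{sec:process} then show that this process converges in $C_\infty$ to a
centred Gaussian process with covariance
$\frac12\Cov\bigl(g(Z(s)),g(Z(t))\bigr)$. The Gaussian law of the entries, on
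the other hand, is essential to Lemma~\ref{lem:spectrum}, so the proof does
not cover the non-Gaussian entries treated at a fixed time in \cite{as2018}.
\end{remark}

\end{document}
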